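# Topology Identification of Random Directed Graphs from √(2N) Observed Nodes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Joint diagonalization of correlation matrices can reveal a directed network without access to its inputs, provided that every node is measured. This paper determines how many nodes must be measured to identify the entire network, including the links among unmeasured nodes. The setting is a linear structural equation model with generic weights, cycle gains below one, and uncorrelated inputs. Exact correlations are available over at least $N$ windows, across which the $N$ unknown input variance profiles are linearly independent. The goal is the smallest network that explains the data, up to the labels and scales of hidden nodes. For random graphs with out-degree $C\log N\le d\le N/6$, let $n_*$ be the least $n\ge d+2$ with $n(n-1)/2\ge N$. With high probability, $n_*$ sensors chosen without knowledge of the graph suffice, whereas $n_*-2$ do not. For $d\le\sqrt N$ in this range, the threshold is $\sqrt{2N}+O(1)$. If $d$ is a constant that is large in terms of $\epsilon$, then $(1+\epsilon)\sqrt{2N}$ sensors suffice, and the network is recovered with polynomially many exact arithmetic and eigenvalue operations.**

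***Index Terms*—Structural equation models, hidden nodes, joint diagonalization, directed network topology inference, random graphs.**

## I. Introduction

Structural equation models (SEMs) describe directed, possibly cyclic, dependencies among the nodes of a network. Shen, Fu, Giannakis, and Sidiropoulos [17] infer their topology by joint diagonalization (JD) of correlation matrices collected while the input variances change. Rothenhäusler *et al.* [16] use JD in a related way. Neither method needs the inputs, but both need measurements at every node of the graph being recovered. The introduction of [17] raises the issue of unavailable nodal measurements. In a large neural or financial system most nodes are never measured, so one would like to know how many sensors identification requires.

Existing results leave this open. Network tomography under partial observations targets the links among observed nodes [14]. Adams, Hansen, and Zhang [1] recover hidden structure in acyclic models, but their guarantee based on changing variances needs $N\le 2n-2$ for $N$ nodes and $n$ sensors. Dai *et al.* [5] characterize equivalence for cyclic models with hidden nodes. They use the full distribution of independent non-Gaussian inputs, rather than correlations.

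Tensor methods can separate $N\le\binom n2$ sources when the $n\times N$ mixing matrix is *generic* [11], [18], and efficient algorithms exist for smaller multiples of $n^2$ [6], [8], [10]. The mixing matrix of a sparse network is far from generic. With out-degree $d$, it has only $dN$ parameters, and the column of each hidden node is a combination of $d$ other columns. When $d$ is small, almost no node is even adjacent to a sensor.

This paper shows that typical networks nevertheless attain the bound $N\le\binom n2$. Assume exact correlations, linearly independent variance profiles, and generic weights with cycle gains below one. For random graphs with $C\log N\le d\le N/6$, Theorem 1 locates the number of sensors needed to identify the smallest consistent network, leaving one value undecided. For large constant $d$, it gives a polynomial exact algorithm using $(1+\epsilon)\sqrt{2N}$ sensors. No anchor nodes are required, and $N$ need not be known.

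The main idea is to partition the graph into trees that drain into the sensors, and to let all other weights tend to zero. To first order, a hidden node is then visible only in those correlations that pair its own tree with a tree it links to. Uniqueness of the tensor decomposition follows from a matching condition between hidden nodes and *pairs* of sensors.

Section II formulates the problem, and Section III develops the algorithm. Section IV proves the identifiability results, and Section V concludes. The random graph estimates are in the Appendix.

*Notation.* The vectors $e_i$ are coordinate vectors, and $I_O$ consists of the rows of the identity indexed by $O$. A *monomial matrix* is a permutation matrix times an invertible diagonal matrix. Parentheses, as in $(\mathcal Q,\ell)$, denote polynomial ideals. "Almost all" refers to Lebesgue measure, and "whp" means with probability tending to one as $N\to\infty$.

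## II. Preliminaries and Problem Statement

### A. Background

Let $\mathcal G$ be a directed graph without self-loops on a set $V$ of $N$ nodes. Its weight matrix $A$ has $a_{ij}\ne0$ exactly when $j\to i$ is an edge. As in [17], the signals obey
$$y_t=Ay_t+Bx_t,$$
with $B$ diagonal. Write $H:=I-A$. The following assumptions are used.

**(as0)** The entries of $Bx_t$ have zero mean and are uncorrelated. In window $m=1,\dots,M$, entry $j$ has an unknown variance $\rho_{mj}>0$.

**(as1)** The $M\times N$ matrix $[\rho_{mj}]$ has rank $N$.

**(as2)** $H$ is invertible, and the product of the $|a_{ij}|$ along every directed cycle is less than one.

Assumption (as1) holds for almost all variances once $M\ge N$. Assumption (as2) comes from [16]. It rules out the reversal of cycles, which is an ambiguity even under full observation [12].

### B. Problem Setup

Only a nonempty set $O\subseteq V$ of $n$ *sensors* is measured. The other nodes are *hidden*. Put $F:=I_OH^{-1}$, and call its column $f_j$ the *signature* of node $j$. The data are the matrices
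$$R_m=\sum_{j\in V}\rho_{mj}f_jf_j^\top,\qquad m=1,\dots,M.$$
The identity $FH=I_O$ reads
$$f_j=\mathbb 1_{\{j\in O\}}\,e_j+\sum_i a_{ij}f_i. \tag{1}$$

Relabeling or rescaling hidden nodes does not affect the data. Accordingly, $A'$ is *equivalent* to $A$ if $A'=Z^{-1}AZ$ for a monomial matrix $Z$ with $I_OZ=I_O$. Equivalent networks have the same topology, up to the names of hidden nodes. Redundant hidden nodes and edges can also be introduced, so a minimality requirement is needed, as in [1].

**Definition 1.** The data *determine* $A$ if every network with sensors $O$ that obeys (as0) and (as2), and produces the same $\{R_m\}$, either has more than $N$ nodes, or has $N$ nodes and more edges than $\mathcal G$, or is equivalent to $A$. The pair $(\mathcal G,O)$ is *identifiable* if this holds for almost all weights on $\mathcal G$ obeying (as2), and all variances obeying (as0) and (as1).

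**Problem statement:** Find how many sensors make $(\mathcal G,O)$ identifiable when they are placed without knowledge of $\mathcal G$, and recover $A$ from $\{R_m\}$.

## III. Topology Identification from a Subset of Nodes

The method first recovers the signatures, and then finds the links as sparse relations among them. It relies on three properties, which are established in Section IV.

### A. Recovering the signatures

By (as1), the complex span of the $R_m$ is $\mathcal S:=\operatorname{span}\{f_jf_j^\top\}$. Let $\mathcal Q$ be the space of quadratic forms $v^\top Qv$ with $Q$ symmetric and $\operatorname{tr}(QR)=0$ for all $R\in\mathcal S$. Its common zeros are the vectors $v$ with $vv^\top\in\mathcal S$. Fix a linear form $\ell$ and an integer $D\ge3$, and consider the following properties.

**(p1)** The matrices $f_jf_j^\top$ are linearly independent, and every $v\in\mathbb C^n$ with $vv^\top\in\mathcal S$ is a multiple of a signature.

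**(p2)** The ideal $(\mathcal Q,\ell)$ contains all forms of degree $D$.

Under these properties, the signatures solve a joint eigenvalue problem. The construction is the commuting-matrix method of [15].

Let $\mathcal P$ be the space of polynomials in $v$ of degree less than $D$. By (p2), solving a linear system expresses each monomial of degree $D$ as $q+\ell g$, with $q\in(\mathcal Q)$ and $g\in\mathcal P$. For $\alpha\in O$, let $X_\alpha:\mathcal P\to\mathcal P$ multiply by $v_\alpha$ and then replace each monomial of degree $D$ by its $g$. Let $\mathcal N$ be the smallest subspace, invariant under all $X_\alpha$, that contains $\mathcal Q$, $\ell-1$, and the ranges of all $X_\alpha X_\beta-X_\beta X_\alpha$. The $X_\alpha$ then commute on $\mathcal P/\mathcal N$.

### B. Recovering the links

The column of $H$ belonging to a hidden node solves $Fh=0$, and that of a sensor $\alpha$ solves $Fh=e_\alpha$. The next property singles out these solutions.

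**(p3)** If $z$ has at least two nonzero entries, at most one of which is in $O$, then $Hz$ has more nonzero entries than each column $He_j$ with $z_j\neq0$.

**Algorithm 1** (Topology inference from $n$ sensors)

**Input:** $\{R_m\}$, out-degree $d$, and degree $D$.

- **S1.** Compute $\mathcal Q$, draw $\ell$ with Gaussian coefficients, and form the $X_\alpha$ on $\mathcal P/\mathcal N$.
- **S2.** Collect their distinct joint eigenvalues as the columns of $\tilde F$.
- **S3.** Enumerate supports of size $d+1$. On these, find all nonzero solutions of $\tilde Fh=0$ up to scale, and the solution of $\tilde Fh=e_\alpha$ for each $\alpha\in O$. Use them as the hidden and sensor columns of $\tilde H$.
- **S4.** Permute the rows of $\tilde H$ to maximize the modulus of the diagonal product, scale the rows to obtain a unit diagonal, and return $I-\tilde H$.

**Proposition 1:** *Under (as0)–(as2), (p1), and (p3), the data determine $A$. If also (p2) holds and all out-degrees equal $d$, then Algorithm 1 returns a matrix equivalent to $A$.*

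*Proof:* Consider a competing network $H'$ with at most $N$ nodes. The matrices $f'_jf_j'^\top$ span a space containing $\mathcal S$. By (p1), the competitor has exactly $N$ nodes, the two spaces coincide, and $F'=F\Xi$ with $\Xi$ monomial.

The matrix $Z:=H^{-1}\Xi H'$ is invertible, and $I_OZ=F'H'=I_O$. Thus each column of $Z$ has at most one nonzero entry in $O$. Choose a permutation $\pi$ with $Z_{\pi(j),j}\ne0$ for all $j$, and compare column $j$ of $\Xi H'=HZ$ with column $\pi(j)$ of $H$. By (p3), the competitor has more edges unless $Z$ is monomial.

In the latter case, $H'':=ZH'Z^{-1}=Z\Xi^{-1}H$ has a unit diagonal and obeys (as2). For some permutation $\kappa$, its row $i$ is row $\kappa(i)$ of $H$ divided by $H_{\kappa(i),i}$. Hence
$$\prod_iH''_{i,\kappa(i)}\cdot\prod_iH_{\kappa(i),i}=1.$$
If $\kappa$ were not the identity, (as2) would make both products smaller than one in modulus. Therefore $H''=H$, which proves the first claim.

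For the second, put $\mathcal I:=(\mathcal Q,\ell-1)$. Since $X_\alpha g\equiv v_\alpha g$ modulo $\mathcal I$, we have $\mathcal N\subseteq\mathcal I$, and $\mathcal P$ maps onto $\mathbb C[v]/\mathcal I$. The map $g\mapsto g(X)1$ from $\mathbb C[v]$ to $\mathcal P/\mathcal N$ agrees on $\mathcal P$ with the quotient map. Its kernel is an ideal containing $\mathcal Q$ and $\ell-1$, so $\mathcal P\cap\mathcal I=\mathcal N$.

The $X_\alpha$ are thus the multiplication operators of $\mathbb C[v]/\mathcal I$. Their joint eigenvalues are the zeros of $\mathcal I$ [4, Ch. 2]. By (p1), these are the vectors $f_j/\ell(f_j)$, where $\ell(f_j)\ne0$ by (p2). Hence $\tilde F=F\Xi$ for a monomial $\Xi$. By (p3), S3 returns $\Xi^{-1}HZ$, with $Z$ monomial and $I_OZ=I_O$. By (as2), S4 turns this matrix into $Z^{-1}HZ$. ∎

**Remark 1:** Steps S1 and S2 take $n^{O(D)}$ exact arithmetic operations and eigenvalue computations, on matrices of size $n^{O(D)}$. Step S3 takes $N^{O(d)}$ operations. Step S4 is the linear assignment problem used in [16].

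## IV. Identifiability Analysis

In the random graph $\mathcal G(N,d)$, each node independently chooses a uniform set of $d$ out-neighbors among the other nodes. Let
$$\nu:=\min\Big\{n:\binom n2\ge N\Big\}=\sqrt{2N}+O(1),\qquad n_*:=\max\{\nu,\,d+2\}.$$

**Theorem 1:** *There is an absolute constant $C$, and for each fixed $\epsilon\in(0,1/2]$ a constant $d_\epsilon$, such that the following holds. Let $d\le N/6$, let $O$ be any set of $n$ nodes fixed in advance, and draw $\mathcal G$ from $\mathcal G(N,d)$.*

*(a) Suppose $d\ge C\log N$. If $n\ge n_*$, then whp $(\mathcal G,O)$ is identifiable. If $n\le n_*-2$, then whp it is not.*

*(b) Suppose $d\ge d_\epsilon$ and $n\ge\max\{(1+\epsilon)\sqrt{2N},\,d+2\}$. Then whp $(\mathcal G,O)$ is identifiable. Moreover, whp, under (as0)–(as2) and for almost all $A$ and $\ell$, Algorithm 1 with $D=4\lceil2000/\epsilon\rceil$ recovers $A$ up to equivalence in $N^{O(d+1/\epsilon)}$ exact operations.*

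The proof goes through a criterion that applies to any directed graph.

### A. A graphical criterion

**Definition 2.** A *sensor forest* consists of a set $P\subseteq O$ of at least two *roots*, and a partition of $V$ into *trees* $T_\alpha\ni\alpha$, $\alpha\in P$. Each nonroot $j$ has a designated edge $j\to j^+$ within its tree, and following these edges leads to the root. Put $t_\alpha:=|T_\alpha|$. A *cell* is an unordered pair of distinct roots. A nonroot $j\in T_\alpha$ *reaches* the cell $\{\alpha,\beta\}$ if it has an out-neighbor in $T_\beta$.

Cells index the off-diagonal entries of a symmetric $P\times P$ matrix. Given sets $E_j$ of cells, write $E(J):=\bigcup_{j\in J}E_j$. Let $E_{-\alpha}(J)$ consist of the cells of $E(J)$ that do not contain $\alpha$.

**Definition 3.** A *certificate* is a sensor forest with $12\le t_\alpha\le2t_\beta$ for all roots $\alpha,\beta$, together with a set $E_j$ of cells reached by each nonroot $j$, such that
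$$|E_{-\alpha}(J)|-|J|\ \ge\ \min\{t_\alpha,\ |J|/2+12\} \tag{2}$$
for every root $\alpha$ and every nonempty set $J$ of nonroots outside $T_\alpha$.

Let $\partial J$ be the set of out-neighbors of $J$ that lie outside $J$, and let $d_j$ be the out-degree of $j$.

**Theorem 2:** *If $(\mathcal G,O)$ has a certificate, then (p1) holds for almost all weights. If*
$$|\partial J|>\max_{j\in J}d_j\quad\text{whenever } |J|\ge2 \text{ and } |J\cap O|\le1, \tag{3}$$
*then (p3) holds for almost all weights. If both conditions hold, $(\mathcal G,O)$ is identifiable.*

The first assertion is the central one. Condition (3) is an expansion condition in the spirit of [1], [2]. Both parts use a dimension count.

**Lemma 1:** *Let $K\subseteq\mathbb C$ be a field. Let $u_j$, $j\in J\ne\emptyset$, be vectors with supports $E_j$, whose nonzero entries are algebraically independent over $K$. Let $\mathcal Y$ be a cone that is the image of $\mathbb C^\delta$ under a polynomial map with coefficients in $K$. If $\sum_{j\in J}\sigma_ju_j$ lies in the closure of $\mathcal Y$ and all $\sigma_j\neq0$, then $|\bigcup_jE_j|-|J|<\delta$.*

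*Proof:* Rescale so that one $\sigma_j$ equals one, and call the sum $y$. Any $\delta+1$ coordinates satisfy a nonzero polynomial relation over $K$ on $\mathcal Y$, and hence on its closure. Thus $K(\sigma,y)$ has transcendence degree at most $|J|-1+\delta$ over $K$. For each coordinate in $\bigcup_jE_j$, the equation $y=\sum\sigma_ju_j$ can be solved for one entry of one $u_j$ in that coordinate. Therefore
$$\sum_j|E_j|\le(|J|-1+\delta)+\sum_j|E_j|-\Big|\bigcup_jE_j\Big|. \qquad ∎$$

### B. Proof of Theorem 2

For (p3), take weights that are algebraically independent over $\mathbb Q$, as almost all are. Multiply the columns of $H$ by further independent transcendentals, so that all its nonzero entries become algebraically independent. Apply Lemma 1 with $J=\operatorname{supp}z$, taking for $\mathcal Y$ the coordinate subspace on $\operatorname{supp}(Hz)$. This gives $|\operatorname{supp}(Hz)|>|\partial J|\ge d_j+1$ for all $j\in J$, which is (p3).

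By Proposition 1, only (p1) remains. This property is preserved when sensors are added: restricting $vv^\top=\sum c_jf_jf_j^\top$ to the original sensors shows that at most one $c_j$ is nonzero. We may therefore assume $O=P$.

*Step 1: A limit of the data space.* Let $A_0$ put weight one on the forest edges. For each nonroot $j\in T_\alpha$ and each $\{\alpha,\beta\}\in E_j$, let $A_1$ put a weight $w_j(\beta)$ on one edge from $j$ into $T_\beta$. Choose these weights real and algebraically independent over $\mathbb Q$, and set the other entries of $w_j\in\mathbb R^P$ to zero. Let $A_2$ be any real matrix supported on the edges, and define
$$A(\tau):=A_0+\tau A_1+\tau^2A_2 .$$
Since $A_0$ is nilpotent, the signatures are analytic near $\tau=0$. For a nonroot $j\in T_\alpha$, equation (1) gives
$$f_\alpha=e_\alpha+O(\tau^2),\qquad f_j=f_{j^+}+\tau w_j+O(\tau^2). \tag{4}$$
As $\tau\to0$, it follows that $f_\alpha f_\alpha^\top\to e_\alpha e_\alpha^\top$, and
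$$\tau^{-1}\big(f_jf_j^\top-f_{j^+}f_{j^+}^\top\big)\to U_j:=e_\alpha w_j^\top+w_je_\alpha^\top. \tag{5}$$
Viewed as a vector indexed by cells, $U_j$ has support $E_j$. Let $\mathcal S_0$ be spanned by the diagonal matrices and the $U_j$.

By (2) and Lemma 1 with $\delta=0$,
$$\text{the } U_j,\ j\notin T_\alpha,\text{ are linearly independent on the cells avoiding }\alpha. \tag{6}$$
The $U_j$ with $j\in T_\alpha$ vanish on these cells. Using (6) for two different roots shows that all the $U_j$ are independent, so $\dim\mathcal S_0=N$. Consequently, the $f_jf_j^\top$ are independent for small $\tau\ne0$, and their span $\mathcal S_\tau$ converges to $\mathcal S_0$.

Write $\operatorname{sur}(J):=|E(J)|-|J|$. Applying (2) with a root other than $\alpha$, and using $t_\beta\ge t_\alpha/2$, gives
$$\operatorname{sur}(J)\ge\max\{12,\,|J|/2\},\qquad\emptyset\ne J\subseteq T_\alpha\setminus\{\alpha\}. \tag{7}$$
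Since $E(J\cap T_\alpha)$ and $E_{-\alpha}(J\setminus T_\alpha)$ are disjoint, (2) and (7) imply $\operatorname{sur}(J)\ge12$ for every nonempty set of nonroots.

*Step 2: If $vv^\top\in\mathcal S_0$, then $v$ is a multiple of some $e_\alpha$.* Suppose that $\Omega:=\operatorname{supp}v$ has at least two elements. Off the diagonal, $vv^\top=\sum_{j\in J}\sigma_jU_j$, with $J\neq\emptyset$ and all $\sigma_j\ne0$. Lemma 1 gives $\operatorname{sur}(J)\le|\Omega|-1$. In particular, $|\Omega|\ge13$.

For $\alpha\in\Omega$, the set $E(J)$ includes at least $|\Omega|-1$ cells containing $\alpha$. Thus
$$|E_{-\alpha}(J\setminus T_\alpha)|\le|E(J)|-(|\Omega|-1)\le|J|.$$
If $J\not\subseteq T_\alpha$, then (2) and $|J\cap T_\alpha|<t_\alpha$ yield $|J\cap T_\alpha|>|J\setminus T_\alpha|/2$. Hence, in all cases, $T_\alpha$ contains more than a third of $J$. This cannot hold for every $\alpha\in\Omega$.

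*Step 3: Property (p1) holds for all small $\tau\neq0$.* Since $t_\alpha$ signatures merge into $e_\alpha$, we must exclude additional solutions inside this cluster. Suppose that, along a sequence $\tau\to0$, there are vectors $v$ with $vv^\top\in\mathcal S_\tau$ that are not multiples of signatures. By compactness and Step 2, we may rescale and pass to a subsequence so that $v_\alpha=1$ and $v\to e_\alpha$ for some root $\alpha$.

For $j\in T_\alpha$, divide $f_j$ by its $\alpha$th entry to obtain $g_j$. By (4), $g_j=f_j+O(\tau^2)$. Let $W_\tau$ have columns $(g_i-g_{i^+})/\tau$, $i\in T_\alpha\setminus\{\alpha\}$. Its row $\alpha$ is zero, and it converges to $W:=[w_i]$. Lemma 1, applied to coordinate subspaces, and (7) give
$$|\operatorname{supp}(Ws)|>\max\{12,\ |\operatorname{supp}s|/2\}\qquad\text{for all }s\ne0. \tag{8}$$
In particular, $W$ is injective. Fix a complement $\mathcal Z$ of its range in the hyperplane $\{z:z_\alpha=0\}$. For small $\tau$, we can write
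$$v=\bar g+z,\qquad\bar g=g_\alpha+\tau W_\tau s,\qquad z\in\mathcal Z,$$
where $\bar g\to e_\alpha$ and $z\to0$.

Let $\chi_j$ be the indicator vector of the nonroots on the path from $j$ to $\alpha$, including $j$. Then $g_j=g_\alpha+\tau W_\tau\chi_j$ and $\chi_\alpha=0$, while the other $\chi_j$ form a basis. Write $s=\sum_{j\in T_\alpha}c_j\chi_j$ with $\sum c_j=1$, and set
$$\Psi(s):=\sum_{j\in T_\alpha}c_j\chi_j\chi_j^\top-ss^\top .$$
This matrix has two useful properties.

1. The $(i,i')$ entry of the sum is $s_i$ if $i'$ lies on the path from $i$ to $\alpha$. It is $s_{i'}$ in the reverse case, and zero otherwise. Hence the principal submatrix of $\Psi(s)$ on a set $L$ is an integer polynomial function of $(s_i)_{i\in L}$ alone.
2. If $\Psi(s)=0$, then $c_j^2=c_j$ and $c_ic_j=0$ for distinct nonroots $i,j$. Hence $\bar g$ is one of the $g_j$.

By the second property, $(\Psi(s),z)\ne(0,0)$. Subtracting $\sum c_jg_jg_j^\top$ from $vv^\top$ gives
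$$-\tau^2W_\tau\Psi(s)W_\tau^\top+(\bar g+z/2)z^\top+z(\bar g+z/2)^\top\in\mathcal S_\tau .$$
Divide by $\tau^2\|\Psi(s)\|+\|z\|$ and pass to a convergent subsequence. We obtain $(\Psi_0,z_0)\ne(0,0)$, with $z_0\in\mathcal Z$, such that
$$-Y+e_\alpha z_0^\top+z_0e_\alpha^\top\in\mathcal S_0,\qquad Y:=W\Psi_0W^\top .$$
Expand the off-diagonal part of this element as $\sum\sigma_jU_j$, and let $J:=\{j\notin T_\alpha:\sigma_j\ne0\}$. Then
$$-Y=\sum_{j\in J}\sigma_jU_j\quad\text{on the cells avoiding }\alpha. \tag{9}$$

If $\Psi_0=0$, then $J=\emptyset$ by (6). Thus $z_0$ lies in the range of $W$, which forces $z_0=0$, a contradiction.

Otherwise, let $L\ne\emptyset$ index the nonzero rows of $\Psi_0$. Some vector in the range of $\Psi_0$ has support $L$. Its image under $W$ lies in the range of $Y$, because $W^\top$ is onto. By (8), $Y$ has more than $|L|/2$ nonzero rows, and each of them has at least 12 nonzero off-diagonal entries. So $Y$ is nonzero on more than $3|L|$ cells. These avoid $\alpha$, since row $\alpha$ of $W$ is zero. By (9),
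$$|E_{-\alpha}(J)|>3|L|. \tag{10}$$

On the other hand, the first property shows that $-Y$ lies in the closure of a cone with $|L|+1$ parameters, namely $(s_i)_{i\in L}$ and a scale factor. This cone is defined over the field generated by the entries of $W$. The entries of the $U_j$, $j\notin T_\alpha$, are algebraically independent over that field. Lemma 1 and (9) therefore give
$$|E_{-\alpha}(J)|-|J|\le|L|<t_\alpha .$$
Now (2) forces $|J|\le2|L|$. Hence $|E_{-\alpha}(J)|\le3|L|$, contradicting (10).

*Step 4: Generic weights.* By quantifier elimination, the complex weights for which $H$ is invertible and (p1) holds form a constructible set. Thus either this set or its complement lies in the zero set of a nonzero polynomial $\varphi$. In the first case, choose $A_2$ with $\varphi(A(1))\ne0$. Then $\varphi(A(\tau))\neq0$ for all small $\tau\ne0$, contradicting Step 3. So the second case holds, and (p1) fails only on a null set of real weights. ∎

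### C. A degree bound for the algorithm

Let $\mathcal Q_0$ be the space of quadratic forms annihilating $\mathcal S_0$.

**Lemma 2:** *Suppose that the roots of a certificate are split into $r$ blocks, and that $v_\alpha v_\beta v_\gamma\in(\mathcal Q_0)$ for any three distinct roots in one block. Then (p2) holds with $D=4r$ for almost all $A$ and $\ell$.*

*Proof:* First let $O=P$ and $\ell_0:=\sum_{\alpha\in P}v_\alpha$. We show that each monomial of degree $4r$ lies in $(\mathcal Q_0,\ell_0)$, by downward induction on the size of its set $\Omega$ of variables. If $|\Omega|>2r$, three variables share a block, and the hypothesis applies.

Otherwise, write the monomial as $g\prod_{\alpha\in\Omega}v_\alpha$, where $\deg g\ge|\Omega|$. Set the variables outside $\Omega$ to zero. By Step 2, $\mathcal Q_0$ and $\ell_0$ then have no common nonzero zero. Macaulay's bound [13] states that quadratic forms in $h$ variables with no common nonzero complex zero generate all forms of degree at least $h+1$. After eliminating one variable with $\ell_0$, it gives
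$$g\in(\mathcal Q_0,\ell_0)+(v_\beta:\beta\notin\Omega).$$
The monomial is thus congruent to a combination of monomials of the same degree with more variables, which completes the induction.

Property (p2) asserts that a linear map is onto. Since $\mathcal S_\tau\to\mathcal S_0$, it holds at $(A(\tau),\ell_0)$ for small $\tau\neq0$.

Now let $O\supseteq P$. The $P\times P$ blocks of the $f_jf_j^\top$ are independent. Hence every quadratic monomial agrees, at all signatures, with a quadratic form in the root variables, and the difference lies in $\mathcal Q$. Repeated substitution eliminates the other variables, so (p2) still holds. Finally, (p2) is a Zariski open condition on $(A,\ell)$ where $\dim\mathcal S=N$. ∎

### D. Proof of Theorem 1

The Appendix proves the following statements for suitable constants $C$, $d_\epsilon$, and $d_0$.

**Lemma 3:** *For $d\le N/6$ and $O$ fixed in advance, each of the following holds whp.*

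*(i) If $d\ge C\log N$ and $n\ge\nu$, there is a certificate.*

*(ii) If $d\ge C\log N$ and $n=\nu-2$, there is a sensor forest with $P=O$ in which the cells can be assigned to distinct nonroots that reach them.*

*(iii) If $d\ge d_\epsilon$ and $n\ge(1+\epsilon)\sqrt{2N}$, there is a certificate satisfying the hypothesis of Lemma 2 with $r=\lceil2000/\epsilon\rceil$.*

*(iv) If $d\ge d_0$ and $n\ge\max\{\sqrt N,d+2\}$, then (3) holds.*

Parts (i), (iii), and (iv), together with Theorem 2, Lemma 2, Proposition 1, and Remark 1, give all the positive claims. If $n\le n_*-2$, then $n\le\nu-2$ or $n\le d$.

Suppose $n\le\nu-2$. Enlarge $O$ to size $\nu-2$ and apply (ii). Let $A_1$ put weight one on a single edge realizing each assignment, and take $A_2=0$. The limits (5) and the $e_\alpha e_\alpha^\top$ span all symmetric matrices. Hence so do the $f_jf_j^\top$ for small $\tau\neq0$, and therefore for almost all $A$. For such $A$, every sufficiently close $A'$ reproduces each $R_m$ with slightly changed, still positive, variances. These competitors fill an open set of dimension $dN$ on the same graph, whereas an equivalence class has dimension at most $N$. Thus $(\mathcal G,O)$ is not identifiable.

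Suppose $n\le d$, and take any sufficiently small weights. The sensor columns of $F$ then form a matrix close to $I$. For a sensor $\alpha$, the equation $Fh=e_\alpha$ has a solution supported on $O$ and close to $e_\alpha$. Replacing column $\alpha$ of $H$ by $h$ preserves $FH=I_O$. Rescale row $\alpha$ to restore the unit diagonal, and absorb the scale in the variances. The new network has small weights, so it obeys (as2). It produces the same data with fewer edges, since $\alpha$ now has out-degree at most $n-1<d$. Identifiability therefore fails on an open set of weights. ∎

**Remark 2 (Comparison with earlier work):** Kruskal's condition, used in [17], would here require $2\operatorname{kr}(F)\ge N+2$, where $\operatorname{kr}$ denotes Kruskal rank. A single hidden node already forces $\operatorname{kr}(F)\le d$ by (1). For unstructured generic $F$ with $n\ge4$, property (p1) holds exactly when $N\le\binom n2$ [18, Thm. 4.1]. Thus, for $C\log N\le d\le N/6$, a random network needs no more sensors for (p1) than a generic dense mixture does.

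**Remark 3 (Related ideas):** The trees in a certificate resemble the branch sets of a complete minor, and sparse random regular graphs have such minors of order $\sqrt N$ [9]. The linear independence in (p1) is a directed analogue of the condition on products of solutions in discrete inverse boundary problems [3]. Generic uniqueness conditions for the underlying tensor format are studied in [7].

## V. Conclusions

With exact correlations, independent variance profiles, and generic weights of cycle gain below one, a vanishing fraction of the nodes determines a sparse random directed network. For $C\log N\le d\le\sqrt N$, the required number of sensors is $\sqrt{2N}+O(1)$. For large constant degree, $(1+\epsilon)\sqrt{2N}$ sensors permit recovery with polynomially many exact operations.

Several questions remain open: a) the case $n=n_*-1$; b) whether fewer than $N$ windows suffice; c) small degrees, since the constants here are large; and d) sample size and numerical conditioning, on which no claim is made.

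## Appendix

Appendices A and B prove Lemma 3(i)–(iii). Give each node $2k+2\le d$ independent uniform *draws* from $V$, with $k$ even. Discard repetitions and self-draws, and complete the remaining draws at random to a set of $d$ out-neighbors. This generates $\mathcal G(N,d)$, so it suffices to work with the draws.

We select $p$ roots from a fixed set $O_1\subseteq O$ in one of two regimes.

- *Regime I*, for (i) and (ii): $k$ is of order $\log N$ with a large constant, and $|O_1|=p$, where $p=\nu$ or $p=\nu-2$, respectively. Put $r:=p$.
- *Regime II*, for (iii): $k$ is a large constant depending on $\epsilon$, $|O_1|=\lceil(1+\epsilon)\sqrt{2N}\rceil$, and $p=\lceil(1+\epsilon/2)\sqrt{2N}\rceil$. Put $r:=\lceil2000/\epsilon\rceil$.

The limit $\lambda:=\lim2N/p^2$ equals $1$ in Regime I, and lies in $[0.64,\,1-\epsilon/2]$ in Regime II. Throughout, $N$ is large.

### A. A balanced forest

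We show that whp the first $k+2$ draws contain a sensor forest with $p$ roots and $t_\alpha=(1+o(1))N/p$ uniformly. In particular,
$$0.3p\le t_\alpha-1<t_\alpha\le0.505p .$$

*Growth.* Start with the pool $V\setminus O_1$, and grow a tree from each sensor of $O_1$ in turn. To *explore* a node $i$ of the current tree, scan the pool until two nodes are found that have $i$ among their first $k$ draws. The exploration *fails* if fewer than two exist. The nodes found leave the pool and are attached to $i$. A tree is *complete* when it reaches $\lceil0.95N/p\rceil$ nodes, with any extra node discarded. It is *abandoned* if all its nodes are explored before that. Stop when $p$ trees are complete, the sensors run out, or the pool falls below $N/25$.

Of a node still in the pool, we know only that its draws avoid certain previously explored nodes. It therefore points to a newly explored node with conditional probability at least $k/(2N)$, independently of the others. Each exploration thus fails with conditional probability at most $q=e^{-ck}$, for an absolute $c>0$. For large $k$, whp there are at most $N/400$ failures.

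An abandoned tree has more failures than successes, so abandoned trees use at most $N/200$ nodes. The pool then stays above $N/25$. The number of unexplored nodes of a tree rises by one at a success, and drops by at most one at a failure. By the gambler's ruin bound, each tree is abandoned with conditional probability at most $q/(1-q)$. Hence whp $p$ trees are completed in Regime II, if $k$ is large. In Regime I, take $q\le N^{-2}$, so that whp no failure occurs.

*Attachment.* The set $V_1$ of nodes outside the complete trees has $(1/20-o(1))N$ elements, and at most $N/20$. Expose their next two draws. Counting spanning trees, the expected number of $s$-subsets of $V_1$ connected by these draws, ignoring directions, is at most
$$\binom{|V_1|}{s}s^{s-2}(4/N)^{s-1}\le N(e/5)^s.$$
So whp all components within $V_1$ have at most $2\log N$ nodes. The expected number of nonempty subsets of $V_1$ containing both draws of each of their members is at most
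$$\sum_s\binom{|V_1|}s(s/N)^{2s}\le\sum_{1\le s\le N/20}\Big(\frac{es}{20N}\Big)^s=o(1).$$
Thus whp every node of $V_1$ has a path to a complete tree.

Condition on which draws land in $V_1$, and on their values. Shortest paths out of $V_1$ split it into pendant trees of size at most $2\log N$. Each is attached by one draw to an independent, uniformly chosen complete tree. Each complete tree receives $\Theta(\sqrt N)$ nodes in expectation. Bernstein's inequality and a union bound give the claimed balance.

### B. Matching nodes to cells

Fix the forest, and split the roots into $r$ blocks whose sizes differ by at most one. Use the last $k$ draws. The *color* of a draw is the root of the tree in which it lands. A nonroot is *bad* if more than $k/2$ of its colors lie in the block of its own root, and *good* otherwise. It is bad with probability at most $2^k(2/r)^{k/2}\le2^{-k}$. In Regime I, whp no node is bad.

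Condition on which draws have colors in the node's own block. Retain $k/2$ of the other draws for each good node, and give each bad node $k/2$ fictitious draws with the same law. These draws are independent, and each color outside the block has probability between $1/(2p)$ and $1.01/p$.

Let $P'=P\setminus\{\alpha\}$ when checking (2), and $P'=P$ when checking (ii). Let $V'$ be the set of nonroots in the trees of $P'$, and put $u:=|V'|$. Let $\mathcal K$ be the set of cells within $P'$ that join different blocks. For $J\subseteq V'$, let $E'(J)$ be the set of cells of $\mathcal K$ reached through the retained or fictitious draws. The estimates below hold simultaneously for all $P'$.

*1) Sets within one tree.* For $s\geq 1$, put $g:=\lceil\min\{30s,0.9p\}\rceil$ and $\theta:=1.01g/p\le0.91$. The probability that some $s$ nonroots of $T_\beta$ see at most $g$ colors is at most
$$\binom{t_\beta}{s}\binom pg\theta^{ks/2}\le\big(83\cdot3^{30}\,\theta^{k/2-31}\big)^s\le\theta^{3s}$$
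for large $k$. These bounds sum over $s$ to $O(p^{-3})$. So whp every such set, in every tree, sees more than $g$ colors. After deleting the color $\alpha$, it has $|E'(J)|\ge\min\{30|J|,0.9p\}$.

*2) Small sets.* Let $0<|J|\le u/1000$. Call a tree *heavy* if it contains more than $0.03p$ nodes of $J$. There are $h\le0.02p$ heavy trees. Let $J_1$ be the part of $J$ in heavy trees, and put $J_0:=J\setminus J_1$. A cell can be reached from only two trees, so
$$|E'(J_0)|\ge15|J_0|,\qquad|E'(J_1)|\ge0.9ph-h^2/2\ge1.75|J_1|.$$
If $h=0$, then $|E'(J)|\ge15|J|$. Otherwise, $|J|>0.03p$, and the larger of the two bounds is at least $1.56|J|$. In both cases,
$$|E'(J)|-|J|\ge|J|/2+12. \tag{11}$$

*3) Large sets.* Let $\mu:=|J|/u\ge10^{-3}$. Let $\eta_\beta$ be the fraction of the nonroots of $T_\beta$ that are not in $J$. A fixed $\Gamma\subseteq\mathcal K$ is disjoint from $E'(J)$ with probability at most $e^{-k\omega/14}$, where
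$$\omega:=\sum_{\{\beta,\gamma\}\in\Gamma}(2-\eta_\beta-\eta_\gamma)\ge\sum_{\{\beta,\gamma\}\in\Gamma}(1-\eta_\beta\eta_\gamma)\ge|\Gamma|-(1+o(1))(1-\mu)^2\frac{p^2}2 .$$
The last step uses $\sum_{\beta\in P'}\eta_\beta=(1+o(1))(1-\mu)p$, which follows from balance.

In Regime I, take $|\Gamma|=s:=u-|J|+1$. Since $u\sim p^2/2$, we have $\omega\ge s/2000$. There are at most $N^{3s}$ such pairs $(J,\Gamma)$. A union bound shows that whp, for all large sets,
$$|\mathcal K|-|E'(J)|\le u-|J|. \tag{12}$$
For $p=\nu$ and $P'=P\setminus\{\alpha\}$,
$$|\mathcal K|-u=\binom{p-1}2-(N-t_\alpha-p+1)=\binom p2-N+t_\alpha\ge t_\alpha .$$
Thus (11) and (12) give (2), which proves (i).

For $p=\nu-2$ and $P'=P$, we have $|\mathcal K|<u$, so (11) implies (12) for small sets as well. Given $\Gamma\subseteq\mathcal K$, apply (12) to the set of nodes that reach no cell of $\Gamma$. It follows that at least $|\Gamma|$ nodes reach $\Gamma$. Hall's theorem proves (ii).

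In Regime II, suppose $|E'(J)|<|J|+p$. Then $E'(J)$ misses a set $\Gamma$ with $|\Gamma|>|\mathcal K|-|J|-p$. For any such pair,
$$2\omega/p^2\ge\mu(2-\mu-\lambda)-1/r-o(1).$$
Apart from the $o(1)$, the right side is concave in $\mu$, and positive at $\mu=10^{-3}$ and $\mu=1$. Hence $\omega\ge c_\epsilon p^2$ with $c_\epsilon>0$. There are at most $2^{p^2}$ pairs $(J,\Gamma)$. For large $k$, whp all large sets satisfy $|E'(J)|-|J|\ge p\ge t_\alpha$. Together with (11), this proves (2) for sets of good nodes, with $E_j$ given by the retained draws.

*4) Bad nodes in Regime II.* For large $k$, Chernoff's bound shows that whp each tree has at most $p/(200r)$ bad nodes. Each bad node has at least $k/2$ real draws whose colors are nearly uniform on its own block. Repeat 1) for the bad nodes, with the block size in place of $p$. Whp, any $s$ bad nodes of one tree reach at least $30s$ cells inside their block. Hence any $s$ bad nodes reach at least $15s$ cells inside blocks.

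By Hall's theorem, we can give the bad nodes pairwise disjoint sets $E_j$ of 15 such cells. Good nodes use none of these cells. Each bad node outside $T_\alpha$ therefore adds at least 13 to the left side of (2), so (2) holds for all $J$.

*5) Cubic monomials in Regime II.* Call a bad node $j$ the *owner* of the cells in $E_j$. If a cell $\{\alpha,\beta\}$ inside a block has no owner, then $v_\alpha v_\beta\in\mathcal Q_0$. If $j\in T_\alpha$ owns $\{\alpha,\beta\}$ and $\{\alpha,\beta'\}$, then
$$w_j(\beta')\,v_\alpha v_\beta-w_j(\beta)\,v_\alpha v_{\beta'}\in\mathcal Q_0. \tag{13}$$

Suppose that $v_\alpha v_\beta v_\gamma\notin(\mathcal Q_0)$ for three distinct roots of one block. Start a walk with current cell $\{\alpha,\beta\}$ and third root $\gamma$. The current cell must have an owner; name its ends so that the owner lies in $T_\alpha$. By (13), $v_\alpha v_{\beta'}v_\gamma\notin(\mathcal Q_0)$ for each of the owner's 14 other cells $\{\alpha,\beta'\}$.

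Call a root *old* if it is a starting root or occurs in a cell of an earlier owner. If all 14 roots $\beta'$ are old, stop. Otherwise, choose a new $\beta'$, and continue with current cell $\{\beta',\gamma\}$ and third root $\alpha$. The owners along the walk are distinct, because the next cell contains a new root and avoids $\alpha$.

We count such walks, conditioning only on the forest. There are at most $p^3$ starts. A step specifies one end of the cell, an owner, and an ordered list of 14 roots, in at most $2p^{15}$ ways. The specified owner must be bad and must see 15 prescribed colors. This has probability at most
$$(2k/p)^{15}\,2^k\,(2/r)^{k/2-15},$$
independently for distinct owners. For large $k$, each step therefore multiplies the expected count by at most $1/2$.

Put $h:=\lceil4\log_2p\rceil$. The expected number of walks lasting $h$ steps is at most $1/p$. For a walk that stops sooner, the last 14 roots come from at most $3+14h$ old roots. The expected number of these walks is at most $p^3((3+14h)/p)^{14}=o(1)$. So whp no such monomial exists, which proves (iii). ∎

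### C. Proof of Lemma 3(iv)

If (3) fails, there is a set $J$ of size $s\ge2$, containing at most one sensor, with $\partial J\subseteq\Delta$ for some $d$-set $\Delta$ disjoint from $J$. Since $n\ge d+2$, the set $\Lambda:=V\setminus(J\cup\Delta)$ is nonempty.

First let $s+d\le2N/3$. For large $d_0$, the expected number of pairs $(J,\Delta)$ is at most
$$\binom Ns\binom{N-1}d\left[\frac{\binom{s+d-1}d}{\binom{N-1}d}\right]^s\le\left[e^2(d+1)\frac{N^2}{s^2}\Big(\frac{s+d}N\Big)^d\right]^{s-1}\le\Big(\frac sN\Big)^{s-1}.$$
These bounds sum to $o(1)$.

Now let $s+d>2N/3$, so that $s>N/2$ and $|\Lambda|<N/3$. For given $\Lambda$ and $\Delta$, the probability that no node of $J$ points into $\Lambda$ is at most $e^{-d|\Lambda|/2}$. The set $\Lambda\cup\Delta$ omits at most one sensor, and hence contains at most $|\Lambda|-1$ hidden nodes. There are thus at most $N^{3x}$ pairs $(\Lambda,\Delta)$ with $|\Lambda|=x$. A union bound settles the case $d\ge8\log N$.

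If $d<8\log N$, put $O_0:=O\cap\Lambda$. Then $|O_0|\ge\sqrt N/2$, and there are at most $N^{d+2}$ choices of $(\Delta,O_0)$. Let $\Lambda_0\subseteq\Lambda$ consist of $O_0$ and the nodes with a path to $O_0$ that avoids $\Delta$. Put $x:=|\Lambda_0|$ and $i:=x-|O_0|$. Every node of $\Lambda_0\setminus O_0$ points into $\Lambda_0$, whereas none of the at least $N/2$ nodes outside $\Lambda_0\cup\Delta$ does. The probability of such a configuration is at most
$$N^{d+2}\sum_{x\ge\sqrt N/2}\ \max_{0\le i\le x}\binom Ni\Big(\frac{2dx}N\Big)^ie^{-dx/2}\le N^{d+2}\sum_{x\ge\sqrt N/2}\big(2ed\,e^{-d/2}\big)^x=o(1)$$
for large $d_0$. ∎

## References

[1] J. Adams, N. R. Hansen, and K. Zhang, "Identification of partially observed linear causal models: Graphical conditions for the non-Gaussian and heterogeneous cases," in *Proc. NeurIPS*, 2021.

[2] A. Anandkumar, D. Hsu, A. Javanmard, and S. Kakade, "Learning linear Bayesian networks with latent variables," in *Proc. ICML*, 2013.

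[3] J. Boyer, J. J. Garzella, and F. Guevara Vasquez, "On the solvability of the discrete conductivity and Schrödinger inverse problems," arXiv:1510.02848, 2015.

[4] D. Cox, J. Little, and D. O'Shea, *Using Algebraic Geometry*, 2nd ed. Springer, 2005.

[5] H. Dai, I. Albrecht, P. Spirtes, and K. Zhang, "Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning," in *Proc. ICLR*, 2026.

[6] J. Dastidar, T. Weicht, and A. S. Wein, "Improving the threshold for finding rank-1 matrices in a subspace," arXiv:2504.17947, 2025.

[7] I. Domanov and L. De Lathauwer, "Generic uniqueness conditions for the canonical polyadic decomposition and INDSCAL," *SIAM J. Matrix Anal. Appl.*, vol. 36, no. 4, 2015.

[8] L. De Lathauwer, "A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization," *SIAM J. Matrix Anal. Appl.*, vol. 28, no. 3, 2006.

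[9] N. Fountoulakis, D. Kühn, and D. Osthus, "Minors in random regular graphs," *Random Structures & Algorithms*, vol. 35, 2009.

[10] N. Johnston, B. Lovitz, and A. Vijayaraghavan, "Computing linear sections of varieties: Quantum entanglement, tensor decompositions and beyond," in *Proc. FOCS*, 2023.

[11] J. Kileel and J. M. Pereira, "Subspace power method for symmetric tensor decomposition," arXiv:1912.04007, 2019.

[12] G. Lacerda, P. Spirtes, J. Ramsey, and P. O. Hoyer, "Discovering cyclic causal models by independent components analysis," in *Proc. UAI*, 2008.

[13] D. Lazard, "Gröbner bases, Gaussian elimination and resolution of systems of algebraic equations," in *Proc. EUROCAL*, 1983.

[14] V. Matta and A. H. Sayed, "Consistent tomography under partial observations over adaptive networks," arXiv:1707.06444, 2017.

[15] B. Mourrain, "A new criterion for normal form algorithms," in *Proc. AAECC*, 1999.

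[16] D. Rothenhäusler, C. Heinze, J. Peters, and N. Meinshausen, "backShift: Learning causal cyclic graphs from unknown shift interventions," in *Proc. NIPS*, 2015.

[17] Y. Shen, X. Fu, G. B. Giannakis, and N. D. Sidiropoulos, "Topology identification of directed graphs via joint diagonalization of correlation matrices," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 6, 2020.

[18] K. Wang and A. Seigal, "Identifiability of overcomplete independent component analysis," arXiv:2401.14709, 2024.
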